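# THE COST OF CENSORING IN SEQUENTIAL AGE REPLACEMENT

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: Primary 90B25; Secondary 62L12, 62C10, 62B10.

Keywords and phrases: age replacement policy, censoring, Bayes regret, mutual information, filtering.

## ABSTRACT

A planned replacement hides the rest of a unit's life. We determine what this costs when the replacement age is learned sequentially. Service life is bounded, and the failure rate is smooth and strictly increasing. Its prior may be any for which the mutual information $I_n$ between the failure rate and $n$ complete lifetimes is $n^{a+o(1)}$ with $a>0$. Regret is measured in multiples of the optimal cost of one unit and is integrated over the cost ratio. The least regret for $n$ units is then asymptotic to $I_n$ if complete lifetimes are revealed, and to $I_1+I_2/2+\dots+I_n/n$ under censoring. The ratio of the two tends to $a$ in logarithmic mean. We also give a minimax version and, under an additivity condition, a version for any continuous weighting of the cost ratios.

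## §1 Introduction and Summary

Units with a common failure rate $h$ are put into service one after another. A failure costs $C_1$ and a planned replacement costs $C_2$, where $C_1>C_2>0$. No unit may serve beyond a fixed age, which we take to be 1. Let $X_1,X_2,\dots$ be the lifetimes truncated at 1, which are i.i.d. given $h$. For $t\le1$ write
$$S(t)=\exp\Big(-\int_0^th\Big),\qquad F=1-S,\qquad f=hS,\qquad \mu(t)=\int_0^tS .$$
Choose the monetary unit so that $C_1-C_2=1$, and call $\kappa=C_2$ the cost ratio. Replacement at age $t$ has long-run cost rate
$$R(t)=\{\kappa+F(t)\}/\mu(t).\tag{1.1}$$
Let $\phi^*=\phi^*_\kappa$ minimize $R$ on $(0,1]$ and put $\lambda_\kappa=R(\phi^*)$. The expected cost of one unit under the optimal policy is $\nu_\kappa=\kappa+F(\phi^*)$.

When $h$ is unknown, the planned age $\phi_i$ must be chosen from the observations $Z_j=\min(X_j,\phi_j)$, $j<i$. Bather (1977) and Frees and Ruppert (1985) gave nonparametric procedures whose cost per unit time converges to $\lambda_\kappa$. The second of these uses a two-sided kernel, and so keeps each unit in service somewhat beyond the current estimate of $\phi^*$. This margin is expensive, and it is there only because the data are censored. How much of the cost of learning $\phi^*$ is really due to censoring?

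Give $h$ a prior $\Pi$, and define the regret of the first $n$ units by
$$\mathbf E\sum_{i=1}^n\{\kappa+\mathbf 1(X_i<\phi_i)-\lambda_\kappa Z_i\}/\nu_\kappa .\tag{1.2}$$
This is the cost in excess of the optimal rate, counted in units. Let $V_n(\kappa)$ be its infimum over all sequential procedures, which may be randomized and may depend on $n$, $\kappa$ and $\Pi$. Let $U_n(\kappa)$ be the infimum when $\phi_i$ may use the complete lifetimes $X_1,\dots,X_{i-1}$. Write $X^n=(X_1,\dots,X_n)$, and let $I_n=I(h;X^n)$ be the mutual information, in nats.

Suppose that $h$ is smooth and strictly increasing and that $I_n$ grows like a power of $n$. We prove that
$$\int_0^\infty U_n(\kappa)\,d\kappa\sim I_n,\qquad\int_0^\infty V_n(\kappa)\,d\kappa\sim J_n:=\sum_{k=1}^n\frac{I_k}{k}.\tag{1.3}$$
The prior enters only through the numbers $I_k$. Roughly speaking, under censoring the $n$th unit incurs the *average* regret of the first $n$ units without censoring.

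Earlier exact Bayesian work on age replacement concerns parametric models and the structure of optimal policies; see Fox (1967) and Drent, Kapodistria and Boxma (2020). Ganesaraman and Kulkarni (2026) study logarithmic regret for block replacement with finitely many intervals. Besbes and Muharremoglu (2013) compare the orders of regret with and without censoring in the newsvendor problem. We know of no earlier counterpart of either formula in (1.3).

Two ideas are borrowed. The first is that a scoring rule is a mixture of losses from threshold decisions (Schervish, 1989). The second is that the error of filtering is the error of smoothing averaged over signal strength. This is due to Guo, Shamai and Verdú (2005), building on Duncan (1970); the Poisson form, with the loss used below, is in Atar and Weissman (2012). Those identities concern passive observation. Our main task is to show that the adaptive replacement problem reduces to filtering along the age axis: no scheme of exploration beats the filter, and one procedure keeps up with it.

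Two exact identities are given in §2. The procedure and the theorems are in §3. In §4 the assumptions are verified for priors of every smoothness $\beta>1$, for which the price of censoring is a factor $2\beta+1$ in logarithmic mean. The remaining proofs are in §5.

## §2 Two preliminary results

Fix $B>1$ and $0<\gamma\le1$. Let $\mathbf H$ be the set of $h\in C^1[0,1]$ with
$$1/B\le h\le B,\qquad1/B\le h'\le B,\qquad|h'(u)-h'(x)|\le B|u-x|^\gamma .$$
It is compact in the uniform norm. Put $K=h\mu-F$. Then $K(0)=0$, $K'=h'\mu$ and $R'=S(K-\kappa)/\mu^2$, so that
$$K(\phi^*_\kappa)=\min\{\kappa,K(1)\}.$$
The function $M$ of Frees and Ruppert is $S(K-\kappa)$. We also have
$$\lambda_{K(u)}=h(u),\qquad d\lambda_\kappa/d\kappa=1/\mu(\phi^*_\kappa)=\lambda_\kappa/\nu_\kappa ,\tag{2.1}$$
with $\lambda_0=h(0)$.

Define $g(u,\kappa)=S(u)\{h(u)-\lambda_\kappa\}/\nu_\kappa$, which has the sign of $K(u)-\kappa$. Given $h$, a unit with planned age $t$ contributes to (1.2) the amount
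$$L_\kappa(t)=\int_{\phi^*}^tg\,du=\int_0^1\{g^+\mathbf 1(t>u)+g^-\mathbf 1(t\le u)\}\,du .\tag{2.2}$$
The regret of a fixed procedure is continuous in $\kappa$. Hence $U_n$ and $V_n$ are upper semicontinuous. They vanish for $\kappa\ge\bar\kappa:=\max_{\mathbf H}K(1)$.

Let $\ell(x,y)=x\log(x/y)-x+y$.

**Proposition 2.1**

*Let $\zeta\ge0$ be bounded and right-continuous on $[0,1]$, and let $\zeta^*(u)=\sup_{x\le u}\zeta(x)$. Let $t_\kappa$ be the first age at which $\zeta\ge\kappa$, or 1 if there is none. Then*
$$\int_0^\infty L_\kappa(t_\kappa)\,d\kappa=\int_0^1S(u)\,\ell\big(h(u),\lambda_{\zeta^*(u)}\big)\,du .$$

**Proof:** For $u<1$ and $\kappa\ne\zeta^*(u)$, we have $t_\kappa\le u$ exactly when $\kappa<\zeta^*(u)$. By (2.2), age $u$ therefore contributes the integral of $|g|$ over the $\kappa$ between $K(u)$ and $\zeta^*(u)$. By (2.1), $d\kappa/\nu_\kappa=d\lambda/\lambda$. Finally, $\int_x^y(\lambda-x)\,d\lambda/\lambda=\ell(x,y)$. □

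Let $\mathbf G_k(t)=\sigma(X^k\wedge t)$, the minimum being taken coordinatewise. For a σ-field $\mathbf G$ put
$$\hat h(u;\mathbf G)=\frac{\mathbf E[f(u)|\mathbf G]}{\mathbf E[S(u)|\mathbf G]},\qquad\Lambda(u,\mathbf G)=S(u)\,\ell\big(h(u),\hat h(u;\mathbf G)\big).$$
Among $\mathbf G$-measurable $y$, the choice $y=\hat h$ minimizes $\mathbf E[S(u)\ell(h(u),y)|\mathbf G]$. In particular, $\mathbf E\Lambda$ decreases as $\mathbf G$ grows.

The next result is the lifetime form of a known point process identity (Liptser and Shiryaev, 2001, §19.5; Atar and Weissman, 2012).

**Proposition 2.2**

*For every prior on $\mathbf H$ and $0<t\le1$,*
$$\sum_{k=0}^{n-1}\int_0^t\mathbf E\Lambda(u,\mathbf G_k(t))\,du=I(h;X^n\wedge t)=n\int_0^t\mathbf E\Lambda(u,\mathbf G_{n-1}(u))\,du .\tag{2.3}$$

**Proof:** If $X$ has failure rate $h$, the expected log likelihood ratio of $h$ against another rate $\hat h$, based on $X\wedge t$, is $\int_0^tS\,\ell(h,\hat h)$. The predictive law of $X_{k+1}$ given $\mathbf G_k(t)$ has failure rate $\hat h(\cdot\,;\mathbf G_k(t))$. The chain rule now gives the first equality.

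For the second, let $N(u)=\#\{i\le n:X_i\ge u\}$. The likelihood of $X^n\wedge t$ is
$$p_t(h)=\prod_{X_i<t}h(X_i)\,\exp\Big(-\int_0^tNh\Big).$$
Put $\bar p_t=\int p_t\,d\Pi$ and $\bar h(u)=\int h(u)p_u\,d\Pi/\bar p_u$. Between failures $\bar p$ has logarithmic derivative $-N\bar h$, and at a failure it is multiplied by $\bar h$. Thus $\bar p_t=p_t(\bar h)$, and $\log(p_t/\bar p_t)$ is a sum of one term for each unit. On $\{X_i\ge u\}$, $\bar h(u)$ equals the estimate $\hat h(u)$ based on the other $n-1$ lifetimes censored at $u$. That estimate is independent of $X_i$ given $h$. So each term has expectation $\int_0^t\mathbf E\Lambda(u,\mathbf G_{n-1}(u))\,du$. □

It follows that $I_n/n$ is nonincreasing, and that $I_n\le J_n\le I_n(1+\log n)$.

## §3 The sequential procedure and asymptotic results

The procedure follows a unit as it ages and replaces it when an estimate of $K$ first reaches $\kappa$. The estimate at each age uses only what earlier units did at younger ages.

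Fix $0<\eta\le\gamma/30$. For the $n$th unit, let $n'=\lceil n^{1-\eta}\rceil$, $k=n-n'$ and $\delta=k^{-1/3}$. Draw $\theta_n$ uniformly from $[0,1)$, independently of everything else, and put $s_j=(j+\theta_n)\delta$ for integer $j$. Define
$$\zeta_n(u)=\mathbf E[K(u)\mid X_i\wedge s_{j-1},\ n'\le i<n]\qquad\text{for } s_j\le u<s_{j+1}.\tag{3.1}$$
This is the prior mean when $s_{j-1}\le0$. Let $\tau_n$ be the first age at which $\zeta_n\ge\kappa$, or 1 if there is none. With $\sigma_n=\min_{n'\le i<n}\phi_i$ and $\bar t_\kappa=\min\{1,(2Be^B\kappa)^{1/2}\}$, set
$$\phi_n=\tau_n\quad\text{if }\tau_n\le\sigma_n+\delta,\qquad\phi_n=\bar t_\kappa\quad\text{otherwise.}\tag{3.2}$$
When $k=0$, take $\phi_n=\tau_n=\bar t_\kappa$.

The censored observations determine $\zeta_n(u)$ for $u\le\sigma_n+\delta$, so (3.2) can be carried out. Since $K(u)\ge u^2/(2Be^B)$ on $\mathbf H$, we always have $\tau_n\le\phi_n\le\bar t_\kappa$. No margin is added to $\tau_n$, and the horizon need not be known.

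The assumptions are as follows.

**A1.** $\Pi$ is a Borel probability measure on $\mathbf H$.

**A2.** $\log I_n/\log n\to a$ for some $a>0$.

**A3.** For each $t$ in a dense subset of $(0,1)$,
$$I(h;X^n\wedge t)+I(h;X^n\vee t)\le I_n+o(I_n).$$

**Remarks:** A1 requires no independence, stationarity or conjugacy. A2 says that the problem is nonparametric. It excludes regular parametric priors, and we make no claim about them. See Haussler and Opper (1997) for the relation between $a$ and metric entropy. A3 says that early and late ages do not carry the same information twice. It is used only for Theorem 3.3 and its application in §4.

**Theorem 3.1**

*Assume A1 and A2. Then (1.3) holds. If also $13\eta<a$, the regret of (3.2), integrated over $\kappa$, is asymptotic to $J_n$.*

**Corollary 3.2**

*Assume A1 and A2, and let $\mathcal E_n=\int U_n\,d\kappa\big/\int V_n\,d\kappa$ (with $0/0=1$). Then*
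$$\frac1{\log n}\sum_{k=1}^n\frac{\mathcal E_k}{k}\to a .\tag{3.3}$$
*If $I_n$ is regularly varying, then $\mathcal E_n\to a$. If $\Pi$ is carried by a bounded subset of the Hölder space $C^r$, then $a\le1/(2r+1)$, and hence $\limsup 1/\mathcal E_n\ge2r+1$.*

For example, suppose that $h''$ is uniformly bounded. Then no prior satisfying A1 and A2 allows the price of censoring to stay below any factor smaller than five.

The relation between the two regrets also holds within ranges of cost ratios.

**Theorem 3.3**

*Assume A1–A3. For every bounded continuous function $q$ on $[0,\infty)$,*
$$\int qV_n\,d\kappa=\sum_{k=1}^n\frac1k\int qU_k\,d\kappa+o(J_n).$$

We do not prove this for a single fixed $\kappa$. The last theorem dispenses with a fixed prior.

**Theorem 3.4**

*Let $\mathbf H_0\subset\mathbf H$ be closed, and let $\bar I_n$ and $\bar J_n$ be the suprema of $I_n$ and $J_n$ over priors on $\mathbf H_0$. Suppose that $\log\bar I_n/\log n\to a>0$. For a family of procedures indexed measurably by $\kappa$, take the supremum over $h\in\mathbf H_0$ of the regret at $h$ integrated over $\kappa$. The infimum of this quantity over all families is asymptotic to $\bar J_n$. With complete lifetimes it is asymptotic to $\bar I_n$.*

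## §4 An example

Fix $\beta>1$, and let $f_0$ be the density with failure rate $1+u$. Let $\psi\ne0$ be infinitely differentiable, supported in $(0,1)$, and orthogonal to all polynomials of degree less than $p=\lfloor\beta\rfloor+1$. With independent fair signs $\xi_{jl}$, put
$$f(u)=f_0(u)+c_0\sum_{j\ge0}\ \sum_{0\le l<2^j}2^{-j\beta}\xi_{jl}\,\psi(2^ju-l).$$
If $\gamma<\beta-1$, the series converges in $C^{1+\gamma}$. For small $c_0>0$, A1 therefore holds with $B=3$.

**Proposition 4.1**

*This prior satisfies A2 with $a=1/(2\beta+1)$, and it satisfies A3. Let $q\ge0$ be bounded and continuous, and positive at some $\kappa_0>0$ for which $\mathbf P(\phi^*_{\kappa_0}<1)>0$. Then $\int qU_n\,d\kappa$ has exact order $n^a$, and (3.3) holds for the ratios $\int qU_n\,d\kappa/\int qV_n\,d\kappa$.*

The proof is at the end of §5. Letting $\beta\downarrow1+\gamma$ and using the entropy bound in the proof of Corollary 3.2, we see that Theorem 3.4 applies to $\mathbf H$ itself when $B\ge3$, with $a=1/(3+2\gamma)$.

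## §5 Appendix

Until Proposition 5.5 is proved, only A1 is assumed. Let $q$ be a Lipschitz function with values in $[1,2]$. The constants $c,C,d_i$ and all $o$ and $O$ terms depend only on $B,\gamma,\eta$ and the Lipschitz constant of $q$. In particular, they are uniform in $\Pi$. A quantity is *negligible* if it is $O(k^{-p})$ for every $p$, and an event is negligible if its probability is.

For large $k$ we use the scales
$$\epsilon=k^{-1/3-\eta},\qquad\delta=k^{-1/3},\qquad b=k^{-1/3+4\eta},\qquad m=m_k=\lceil k^{1-\eta}\rceil .$$
Then $\epsilon\ll\delta\ll b$, $b^{1+\gamma}\le\epsilon$, $kb\epsilon^2=k^{2\eta}$ and $k\delta\epsilon^2=k^{-2\eta}$. Let $Y_1,Y_2,\dots$ be further lifetimes with the same $h$, and put $\mathbf Y=\sigma(Y_1,\dots,Y_m)$.

Since $cu\le K'(u)\le Cu$, we have
$$cu^2\le K(u)\le Cu^2,\qquad|K(u)-K(x)|\ge cu|u-x| .\tag{5.1}$$
For $\kappa\le\bar\kappa$, each of $\phi^*_\kappa$, $\nu_\kappa$ and $\lambda_\kappa-h(0)$ has exact order $\sqrt\kappa$. Consequently
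$$\ell(h(u),\lambda_\zeta)=O(u^2)\quad\text{when }0\le\zeta\le Cu^2,\qquad L_\kappa(\bar t_\kappa)\le C\sqrt\kappa\,\mathbf 1(\kappa\le\bar\kappa).\tag{5.2}$$

We first construct a rough estimate that extrapolates beyond the age of censoring.

**Lemma 5.1**

*Let $2b\le s\le1$. There are a $\mathbf G_k(s)$-measurable $\tilde h\in\mathbf H$ and an event $\Omega\in\sigma(h)\vee\mathbf G_k(s)$ with negligible complement such that, on $\Omega$, for all $u\in[s,s+b]\cap[0,1]$,*
$$|\tilde h-h|(u)\le C\epsilon,\qquad\big(|\tilde S-S|+|\tilde\mu-\mu|+|\tilde K-K|\big)(u)\le Cu\epsilon .\tag{5.3}$$

**Proof:** Consider the probabilities of $[s-2b,s-b)$, $[s-b,s)$ and $[0,s)$, and the mean $\mu(s)$ of $X\wedge s$. Say that a member of $\mathbf H$ *fits* if these four quantities differ from their empirical values by less than $b\epsilon$, $b\epsilon$, $s\epsilon$ and $s\epsilon$ respectively. Let $\Omega$ be the event that $h$ fits. By Bernstein's inequality, $\mathbf P(\Omega^c)\le8\exp(-ck^{2\eta})$.

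Fitting is an open condition. Let $\tilde h$ be the first member of a fixed dense sequence that fits, or the first member if none does. On $[s-2b,s+b]\cap[0,1]$, the function $\tilde f-f$ is within $Cb^{1+\gamma}\le C\epsilon$ of a linear function. On $\Omega$, its averages over the first two intervals are $O(\epsilon)$, so it is $O(\epsilon)$ throughout. Integrating from $s$ gives the bounds for $S$ and $\mu$. The others follow from $h=f/S$ and $K=h\mu-F$. □

If $\mathbf G\supset\mathbf G_k(s)$, then $\mathbf P(\Omega^c|\mathbf G)\le1/k\le u\epsilon$ off a negligible event, by Markov's inequality. Thus, off a negligible event, *the conditional means given $\mathbf G$ also satisfy (5.3)*, simultaneously in $u$, and the conditional variances of $h(u)$ and $S(u)$ are $O(\epsilon^2)$.

For $3b\le u\le1$, apply Lemma 5.1 with $s=u-3\delta$. Put
$$\omega=\frac{q(K(u))\,S(u)}{2h(u)\mu(u)^2},$$
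and let $\tilde\omega$ be the same expression for $\tilde h$. Both have exact order $u^{-2}$, and $\tilde\omega=\omega\{1+O(\epsilon)\}$ on $\Omega$. For $\mathbf G\supset\mathbf G_k(u-3\delta)$ define
$$v(u,\mathbf G)=\mathbf E[\tilde\omega\operatorname{Var}(K(u)|\mathbf G)] .$$
This is the least value of $\mathbf E[\tilde\omega(K(u)-\zeta)^2]$ over $\mathbf G$-measurable $\zeta$.

The next lemma shows that looking ahead by a few multiples of $\delta$ is worth nothing to first order, however small $v$ may be.

**Lemma 5.2**

*For $3b\le u\le1$ and $t=(u+\delta)\wedge1$,*
$$v(u,\mathbf G_k(u-3\delta)\vee\mathbf Y)\le(1+o(1))\,v(u,\mathbf G_k(t)\vee\mathbf Y)+\text{negligible}.$$
*The same holds without $\mathbf Y$.*

**Proof:** Let $s=u-3\delta$. Let $P$ and $\tilde P$ be the laws of $X^k\wedge t$ given $X^k\wedge s$ under $h$ and $\tilde h$. Suppose that $\Omega$ occurs, and consider one unit that survives to $s$. Its likelihood ratio is $1+O(\epsilon)$ if it fails before $t$, which has probability $O(\delta)$, and is $1+O(\delta\epsilon)$ otherwise. Hence
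$$\int(d\tilde P/dP)^2\,dP\le(1+C\delta\epsilon^2)^k=1+o(1).$$
Let $\zeta'=\mathbf E[K(u)|\mathbf G_k(t)\vee\mathbf Y]$. Then $\zeta=\int\zeta'\,d\tilde P$ is $\mathbf G_k(s)\vee\mathbf Y$-measurable. By the Cauchy–Schwarz inequality, on $\Omega$,
$$(K(u)-\zeta)^2\le(1+o(1))\int(K(u)-\zeta')^2\,dP .$$
Multiply by $\tilde\omega$ and take expectations. □

**Lemma 5.3**

*Let $\mathbf G(u)$ be $\mathbf G_k(u)$, $\mathbf G_k(u)\vee\mathbf Y$ or $\mathbf G_k(1)$. Then*
$$\int_{3b}^1v(u,\mathbf G(u))\,du=(1+o(1))\int_0^1\mathbf E[q(K(u))\Lambda(u,\mathbf G(u))]\,du+O(k^{-1+12\eta}).$$

**Proof:** Fix $u\ge3b$, suppress it, and let bars denote conditional means given $\mathbf G=\mathbf G(u)$. Off a negligible event, $\hat h-\bar h=\operatorname{Cov}(S,h|\mathbf G)/\bar S=O(\epsilon^2)$. Since $\ell(x,y)=(x-y)^2/(2x)+O(|x-y|^3)$, it follows that
$$q(K)\Lambda=\tilde\omega\bar\mu^2(h-\bar h)^2+O(\epsilon^3).$$
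With $K^\circ=h\bar\mu-\bar F$, this gives
$$\mathbf E[q(K)\Lambda]=\mathbf E[\tilde\omega\operatorname{Var}(K^\circ|\mathbf G)]+O(1/k).$$
The means $\bar\mu$ and $\bar F$ are at least as accurate as the empirical estimates, so $\mathbf E(K-K^\circ)^2\le Cu/k$. By the triangle inequality, the square roots of $v$ and $\mathbf E[\tilde\omega\operatorname{Var}(K^\circ|\mathbf G)]$ differ by at most $C(ku)^{-1/2}$. Therefore
$$v=\{1+O(k^{-\eta})\}\,\mathbf E[q(K)\Lambda]+O(k^{\eta-1}/u).$$

For $u<3b$, compare $\hat h$ with the empirical estimate of $F(u)/u$, clipped to $[1/B,B]$. This gives $\mathbf E\Lambda\le C\min\{1,u^2+1/(ku)\}$, whose integral over $[0,3b]$ is $O(b^3)$. □

We now relate $v$ to replacement decisions. Choose $d_0$ so that $|\tilde K(u)-K(u)|\le d_0u\epsilon/2$ on $\Omega$, and put
$$\Delta=\mathbf 1\{|\kappa-K(u)|\le d_0u\epsilon\},\qquad\Gamma(u,\kappa,\mathbf G)=\inf_{A\in\mathbf G}\mathbf E[\Delta(g^+\mathbf 1_A+g^-\mathbf 1_{A^c})].$$

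**Lemma 5.4**

*Let $3b\le u\le1$ and $\mathbf G\supset\mathbf G_k(u-3\delta)$. Then*
$$\int q(\kappa)\Gamma(u,\kappa,\mathbf G)\,d\kappa\ge(1-o(1))\,v(u,\mathbf G)-\text{negligible}.\tag{5.4}$$
*If $q\equiv1$, $0\le\zeta\le\bar\kappa$, and $|\zeta-K(u)|\le Cu\epsilon$ off a negligible event, then*
$$\mathbf E[S(u)\ell(h(u),\lambda_\zeta)]\le(1+o(1))\,\mathbf E[\tilde\omega(\zeta-K(u))^2]+\text{negligible}.\tag{5.5}$$

**Proof:** Suppose that $\kappa-K(u)=O(u\epsilon)$. By (5.1), $\phi^*_\kappa-u=O(\epsilon)=o(u)$. By (2.1),
$$q(\kappa)g(u,\kappa)=(1+o(1))\,2\omega\{K(u)-\kappa\}.\tag{5.6}$$
Integrating in $\kappa$ from $K(u)$ to $\zeta$ gives (5.5).

For (5.4), let $\mathcal J$ be the interval with center $\tilde K(u)$ and half-length $d_0u\epsilon/2$. It lies in $(0,\infty)$ by (5.1). Let $K^\dagger$ be $K(u)$ clipped to $\mathcal J$. On $\Omega$ we have $K^\dagger=K(u)$ and, by (5.6),
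$$q(\kappa)\Delta g^\pm\ge(1-o(1))\,2\tilde\omega\,\mathbf 1(\kappa\in\mathcal J)(K^\dagger-\kappa)^\pm .$$
The right side, restricted to $\Omega^c$, has negligible expected integral over $\kappa$. Both $\tilde\omega$ and $\mathcal J$ are $\mathbf G$-measurable. So for the losses on the right, the best choice is $A=\{\kappa>\mathbf E[K^\dagger|\mathbf G]\}$. Its risk, integrated over $\kappa$, is $(1-o(1))\mathbf E[\tilde\omega\operatorname{Var}(K^\dagger|\mathbf G)]$. Replacing $K^\dagger$ by $K(u)$ makes a negligible change. □

Define the filtering and smoothing losses
$$\Phi_k(q)=\int_0^1\mathbf E[q(K(u))\Lambda(u,\mathbf G_k(u))]\,du,\qquad\Psi_k(q)=\int_0^1\mathbf E[q(K(u))\Lambda(u,\mathbf G_k(1))]\,du .$$
They are bounded and linear in $q$. By (2.3), $\sum_{k<n}\Phi_k(1)=J_n$ and $\sum_{k<n}\Psi_k(1)=I_n$.

**Proposition 5.5**

*Assume A1 and let $e_n=n^{13\eta}+I_{m_n}\log n$. Then, as $n\to\infty$,*
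$$\int qU_n\,d\kappa\ge\sum_{k<n}\Psi_k(q)-o(1)I_n-Ce_n,\tag{5.7}$$
$$\int qV_n\,d\kappa\ge\sum_{k<n}\Phi_k(q)-o(1)J_n-Ce_n.\tag{5.8}$$
*With complete lifetimes, some family of procedures has integrated regret at most $(1+o(1))I_n+Ce_n$. The integrated regret of (3.2) is at most $(1+o(1))J_n+Ce_n$.*

**Proof:** Indices below $n^\eta$ contribute $O(n^\eta)$ to the sums and to the upper bounds, and will be ignored.

*Step 1: complete lifetimes.* The event $\{\phi_{k+1}>u\}$ lies in $\mathbf G_k(1)$. By (2.2),
$$U_n(\kappa)\ge\sum_k\int_{3b}^1\Gamma(u,\kappa,\mathbf G_k(1))\,du .$$
Now (5.4) and Lemma 5.3 give (5.7).

For the upper bound, apply Proposition 2.1 to the increasing function $\zeta(u)=\mathbf E[K(u)|X^k]$. By (5.2), (5.5) and Lemma 5.3, unit $k+1$ has integrated regret at most $(1+o(1))\Psi_k(1)+O(k^{-1+12\eta})$.

*Step 2: exploration cannot beat the filter.* Fix $\kappa$ and a procedure with regret $\rho$. We may suppose that it is not randomized. Fix $k<n$ and $u\ge3b$, and let $t=(u+\delta)\wedge1$.

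Simulate the procedure on lifetimes $X_i'$, writing $\phi_i'$ for its planned ages. Take $X_i'=X_i$ unless $\phi_i'>t$ and $X_i\ge t$. In that case take $X_i'$ to be the next unexamined $Y_j$ with $Y_j\ge t$. Given $h$, the $X_i'$ are again i.i.d. with the law of $X_1$. So the simulated and actual runs have the same joint law with $h$.

Let $Q$ be the event that the first $k$ steps examine no $Y_j$ with $j>m$. Then $A=Q\cap\{\phi'_{k+1}>u\}$ lies in $\mathbf G_k(t)\vee\mathbf Y$, and hence
$$\Gamma(u,\kappa,\mathbf G_k(t)\vee\mathbf Y)\le\mathbf E[g^+\mathbf 1(\phi_{k+1}>u)+g^-\mathbf 1(\phi_{k+1}\le u)]+\mathbf E[\Delta|g|\mathbf 1_{Q^c}].\tag{5.9}$$

Let $N$ be the number of $i\le k$ with $\phi_i'>\phi^*+\delta/2$. When $\Delta=1$, we have $|\phi^*-u|\le C\epsilon<\delta/2$. So if $\Delta=1$ and $Q$ fails, one of two things happens:

- $N>e^{-B}m/2$;
- fewer than $e^{-B}m/2$ of $Y_1,\dots,Y_m$ equal 1.

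The second event has probability at most $e^{-cm}$ given $h$. Its contribution to (5.9), integrated over $u$ and $\kappa$, is negligible.

For the first event, note that the law of $(h,N)$ does not depend on $u$, and that $\int\Delta|g|\,du\le C\epsilon^2/\nu_\kappa$. Each unit counted by $N$ has loss at least $c\delta^2/\nu_\kappa$, so $\mathbf E[N/\nu_\kappa]\le C\rho/\delta^2$. The contribution to (5.9), integrated over $u$, is therefore at most
$$C\rho\,\epsilon^2/(m\delta^2)\le C\rho\,k^{-1-\eta}.$$
Summed over $k\ge n^\eta$, this is $o(1)\rho$.

Integrate (5.9) over $u$, sum over $k$, and take the infimum over procedures. Then integrate against $q(\kappa)\,d\kappa$. By (5.4) and Lemma 5.2,
$$(1+o(1))\int qV_n\,d\kappa\ge\sum_{n^\eta\le k<n}\int_{3b}^1v(u,\mathbf G_k(u)\vee\mathbf Y)\,du-C .\tag{5.10}$$

It remains to remove $\mathbf Y$. We have
$$v(u,\mathbf G_k(u))-v(u,\mathbf G_k(u)\vee\mathbf Y)=\mathbf E\big[\tilde\omega\{\mathbf E[K(u)|\mathbf G_k(u)\vee\mathbf Y]-\mathbf E[K(u)|\mathbf G_k(u)]\}^2\big],$$
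which is at most twice its value for $q\equiv1$. Applying (2.3) to the posterior given $\mathbf Y$ gives
$$(k+1)\int_0^1\mathbf E\Lambda(u,\mathbf G_k(u)\vee\mathbf Y)\,du=I_{k+1+m}-I_m\ge I_{k+1}-I_m .$$
By Lemma 5.3, the integral of the difference above is at most
$$\{2I_m+o(1)I_{k+1}\}/(k+1)+O(k^{-1+12\eta}).$$
Combining this with (5.10) and Lemma 5.3 proves (5.8).

*Step 3: the regret of $\tau_n$.* Take $q\equiv1$ and $k=n-n'$. Let $\mathbf G_k$ refer to the $k$ units used in (3.1), and condition on $\theta_n$. Each function $\zeta^j(u)=\mathbf E[K(u)|\mathbf G_k(s_{j-1})]$ is increasing and obeys the first bounds in (5.1). Apply (5.3) to the $O(1/\delta)$ relevant values of $j$. This gives an event $\Omega_n$ with negligible complement on which
$$|\zeta^j(u)-K(u)|\le Cu\epsilon\quad\text{whenever }2b\le s_{j-1}\le u\le(s_{j-1}+3\delta)\wedge1 .\tag{5.11}$$

In Proposition 2.1, the ages $u\le d_1b$ contribute $O(b^3)$, by (5.2). Let $u>d_1b$ and $s_j\le u<s_{j+1}$, and suppose that $\Omega_n$ occurs. If $d_1$ and $d_2$ are large, then $\zeta_n(x)\le\zeta_n(u)$ for all $x\le u-d_2\epsilon$. For $x\le3b$ this follows from (5.1), and for larger $x$ from (5.1) and (5.11). Hence $\zeta_n^*(u)=\zeta^j(u)$ unless $u-s_j<d_2\epsilon$. In that case $\zeta_n^*(u)$ lies between $\zeta^j(u)$ and $\max\{\zeta^j(u),\zeta^{j-1}(u)\}$. Thus
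$$(\zeta_n^*-K)^2\le(\zeta^j-K)^2+\mathbf 1(u-s_j<d_2\epsilon)\,(\zeta^{j-1}-K)^2\quad\text{at }u .$$

Both $\zeta^j$ and $\zeta^{j-1}$ condition on at least $\mathbf G_k(u-3\delta)$. The indicator has mean $d_2\epsilon/\delta=o(1)$ over $\theta_n$. So (5.5), Lemmas 5.2 and 5.3, and (2.3) give
$$\mathbf E\int L_\kappa(\tau_n)\,d\kappa\le(1+o(1))\frac{I_{k+1}}{k+1}+O(k^{-1+12\eta})\le(1+o(1))\frac{I_n}{n}+O(n^{-1+12\eta}).$$

*Step 4: $\phi_n$ seldom differs from $\tau_n$.* Let $b'$ and $\epsilon'$ be the largest values of $b$ and $\epsilon$ used for the units $n'\le i\le n$. Then $b'^3=O(n^{-1+13\eta})$. Also $\epsilon'=o(n^{-1/3})$, because $(1-\eta)(1/3+\eta)>1/3$.

Suppose that $\Omega_i$ occurs for all these $i$; the complement is negligible. If $\kappa\ge d_3b'^2$ with $d_3$ large, then (5.1) and (5.11) give $|\tau_i-\phi^*|\le C\epsilon'$ for all these $i$. Therefore $\phi_i\ge\tau_i\ge\tau_n-\delta$ for $n'\le i<n$, and so $\phi_n=\tau_n$. By (5.2),
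$$\mathbf E\int L_\kappa(\bar t_\kappa)\,\mathbf 1(\phi_n\ne\tau_n)\,d\kappa\le Cb'^3+\text{negligible}.$$
Add this to the bound of Step 3 and sum over the units. □

**Proof of Theorem 3.1**

Choose $\eta$ with $13\eta<a$. By A2, $I_{m_n}=n^{(1-\eta)a+o(1)}$, so $e_n=o(I_n)=o(J_n)$. Apply Proposition 5.5 with $q\equiv1$. □

**Proof of Corollary 3.2**

By Theorem 3.1, $\mathcal E_k\sim I_k/J_k$. Put $x_k=I_k/(kJ_k)=1-J_{k-1}/J_k$, which is at most $1/k$. Then
$$\sum_{k\le n}x_k=\log J_n+O(1)\sim a\log n,$$
which gives (3.3). If $I_n$ is regularly varying, its index is $a$, and $J_n\sim I_n/a$ by Karamata's theorem.

A bounded subset of $C^r$ can be partitioned into at most $\exp(Cy^{-1/r})$ sets of uniform diameter $y$ (Kolmogorov and Tikhomirov, 1961). Within each set, Kullback–Leibler divergences are $O(y^2)$. Conditioning on the set that contains $h$ gives $I_n\le Cy^{-1/r}+Cny^2$. Hence $I_n=O(n^{1/(2r+1)})$. □

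**Proof of Theorem 3.3**

By linearity and uniform approximation on $[0,\bar\kappa]$, we may take $q$ as above. Apply (5.7) and (5.8) to both $q$ and $3-q$. The totals are known from Theorem 3.1, so
$$\int qU_n\,d\kappa=\sum_{k<n}\Psi_k(q)+o(I_n),\qquad\int qV_n\,d\kappa=\sum_{k<n}\Phi_k(q)+o(J_n).\tag{5.12}$$
It is therefore enough to prove that
$$n\Phi_{n-1}(q)=\sum_{k<n}\Psi_k(q)+o(I_n).\tag{5.13}$$

Define two measures on $[0,1]\times\mathbf H$ by
$$M(T\times D)=n\int_T\mathbf E[\Lambda(u,\mathbf G_{n-1}(u));h\in D]\,du,$$
$$M'(T\times D)=\sum_{k<n}\int_T\mathbf E[\Lambda(u,\mathbf G_k(1));h\in D]\,du .$$
Each has mass $I_n$. The function $q(K(u))$ is continuous on the compact set $[0,1]\times\mathbf H$. So it suffices to show that $M-M'=o(I_n)$ on each set $[0,t]\times D$, where $D$ is Borel and $t$ equals 1 or is as in A3.

Put $D_1=D$, $D_2=D^c$ and $z_i=\Pi(D_i)\,I(h;X^n\wedge t\mid h\in D_i)$. Then
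$$z_1+z_2\le I(h;X^n\wedge t)\le z_1+z_2+\log2 .$$
Adjoin the event $\{h\in D\}$ to every σ-field in the definitions of $M$ and $M'$. By the optimality of $\hat h$, this can only reduce either measure on a set $T\times D_i$. By (2.3) for the two conditioned priors, it reduces each total mass by at most $\log2$.

After this change, $M([0,t]\times D_i)$ equals $z_i$, by the second equality in (2.3). Also $M'([0,t]\times D_i)$ is then at most $z_i$, by the first equality and because $\mathbf G_k(1)\supset\mathbf G_k(t)$. For the original measures we conclude that
$$|M([0,t]\times D_i)-z_i|\le\log2,\qquad M'([0,t]\times D_i)\le z_i+\log2 .\tag{5.14}$$

The divergence between the laws of $X\vee t$ under $h$ and $\hat h$ is $\int_t^1S\,\ell(h,\hat h)$ plus the divergence for the indicator of $\{X>t\}$. Thus the chain rule gives
$$M'((t,1]\times\mathbf H)\le\sum_{k<n}\int_t^1\mathbf E\Lambda(u,\sigma(X^k\vee t))\,du\le I(h;X^n\vee t).$$
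By A3, which is trivial at $t=1$, it follows that $M'([0,t]\times\mathbf H)\ge z_1+z_2-o(I_n)$. With (5.14) this forces $M'([0,t]\times D_i)=z_i+o(I_n)$ for each $i$, and (5.13) follows. □

**Proof of Theorem 3.4**

We may restrict attention to families that use age 1 when $\kappa\ge\bar\kappa$. For smaller $\kappa$, the loss $L_\kappa(t)$ is continuous in $(t,h)$ and at most $C/\sqrt\kappa$. The law of $X^n$ is continuous in $h$ in total variation. So the integrated regret of each family is continuous in $h$.

The integrated Bayes regret is thus continuous and affine on the compact convex set of priors on $\mathbf H_0$. It is also affine under random mixing of families. Under these conditions the infimum over families and the maximum over priors may be interchanged (Fan, 1953).

The bounds of Proposition 5.5 are uniform in the prior, and its families are measurable in $\kappa$. For $13\eta<a$, we have $\sup_\Pi e_n=o(\bar I_n)=o(\bar J_n)$. Taking suprema over priors gives both assertions. □

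**Proof of Proposition 4.1**

Constants may now depend on the prior. Let $a=1/(2\beta+1)$, and choose $j$ with $2^j\le n^a<2^{j+1}$. Conditioning on the signs of levels up to $j$ gives
$$I_n\le C2^j+Cn2^{-2j\beta}\le Cn^a .$$

For a lower bound, put $T_l=2^{j(\beta+1)}n^{-1}\sum_{i\le n}\psi(2^jX_i-l)$. Given the signs, its variance is at most $C2^{j(2\beta+1)}/n\le C$. Its conditional mean is $c_0\xi_{jl}\int\psi^2$ plus a term that does not involve $\xi_{jl}$. That term is bounded. Indeed, a level $i>j$ contributes $O(2^{-(i-j)\beta})$. By the vanishing moments of $\psi$, a level $i<j$ contributes $O(2^{-(j-i)(p-\beta)})$, and $f_0$ contributes $O(1)$.

Hence $\mathbf E\xi_{jl}T_l\ge c$ and $\mathbf ET_l^2\le C$. By the Pinsker and Cauchy–Schwarz inequalities,
$$I(\xi_{jl};T_l)\ge\tfrac12\mathbf E\big[\mathbf E(\xi_{jl}|T_l)^2\big]\ge c .\tag{5.15}$$
The signs are independent, so $I_n\ge\sum_lI(\xi_{jl};T_l)\ge cn^a$. This proves A2.

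Let $t$ be a multiple of $2^{-j_0}$, and let $W$ consist of the signs of levels below $j_0$. Given $W$, the value $F(t)$ is known, since $\int\psi=0$. Given also which lifetimes exceed $t$, the samples $X^n\wedge t$ and $X^n\vee t$ depend on disjoint sets of signs. Therefore
$$I(h;X^n|W)=I(h;X^n\wedge t|W)+I(h;X^n\vee t|W).$$
Since $W$ takes finitely many values, A3 holds at dyadic $t$ with an $O(1)$ error.

Finally, let $q$ be as in the proposition. By continuity, for large $j_0$ there are a dyadic interval $[s,t]$ of length $2^{-j_0}$ and an event $D=\{W=w\}$ such that $q(K(u))\ge c$ for $u\in[s,t]$ on $D$. Given $D$, the signs of level $j\ge j_0$ attached to $[s,t]$ are independent of $X^n\wedge s$, and (5.15) still holds for them. By the optimality of $\hat h$ and (2.3),
$$n\Phi_{n-1}(q)\ge c\,\mathbf P(D)\,I(h;X^n\wedge t\mid X^n\wedge s,D)\ge cn^a .$$
Relations (5.12) and (5.13) extend to this $q$ by linearity and approximation. They show that $\int qU_n\,d\kappa$ has exact order $n^a$. By Theorem 3.3,
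$$\int qV_n\,d\kappa\sim\sum_{k\le n}k^{-1}\int qU_k\,d\kappa .$$
The argument for (3.3) now applies with $\int qU_k\,d\kappa$ in place of $I_k$. □
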